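\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\bK}{\mathbf K}
\newcommand{\oF}{\overline F}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Exponential Filter Stability for Unimodal Maps with Bounded Heteroscedastic Noises of Arbitrary Relative Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

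\begin{document}
\maketitle

\begin{abstract}
We study the filtering problem for a continuous unimodal map perturbed by a bounded heteroscedastic noise and observed through a second one. The two amplitudes are continuous and positive, and each noise has a bounded density supported on a centred interval and locally bounded below in its interior. Lillo, Marmi, Tanzi and Vaienti obtained a unique equivariant measure for the filter when, in part of the interval, the observational noise is small compared with the dynamical one. We show that no relation between the two noises is needed for priors on the support of an ergodic stationary measure. The total variation distance between two filters decays exponentially, in mean and almost surely, uniformly over all such priors compatible with the observations, and the equivariant measure on that support is unique. The map need not be chaotic, nor the chain aperiodic. The result cannot be obtained by contraction in the Hilbert metric of the positive cone, which may remain infinite for all times.
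\end{abstract}

\section{Introduction}
When the state of a system is only seen through noisy measurements, it is estimated by its conditional distribution given the data, the \emph{filter}. The recursion which computes the filter has to be started from a prior, and in practice the prior is a guess. The procedure is reliable only if this guess is forgotten, and one would like to know how fast.

Motivated by a model of bank leverage \cite{L23}, Lillo, Marmi, Tanzi and Vaienti \cite{LMTV} considered this question for the system
\begin{equation}\label{model}
X_n=T(X_{n-1})+\sigma(X_{n-1})\eta_n,\qquad Z_n=X_n+s(X_n)\epsilon_n,
\end{equation}
where $T$ is unimodal, the noises $\eta_n,\epsilon_n$ are bounded, and only $Z_n$ is observed. Their main result, \cite[Proposition 2.7]{LMTV}, gives a unique absolutely continuous equivariant measure for the filter. It rests on a ``Main Assumption'' which makes the dynamical noise dominate the observational one. With positive probability, all the states allowed by one observation must be able to reach, in a single step, all the states allowed by the next. This leaves out the natural regime of a weakly perturbed map which is poorly observed.

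Here we remove that assumption. We only ask that $T$ be continuous and unimodal, that $\sigma$ and $s$ be continuous and positive, and that the noise densities be bounded, supported on a centred interval and locally bounded below inside it. On the support of any ergodic stationary measure we prove that
\[
\EE\Big[\sup_{\nu,\nu'}\big\|\Pi_n^{\nu}-\Pi_n^{\nu'}\big\|\Big]\le C\rho^n,\qquad \rho<1,
\]
where $\Pi^\nu_n$ is the filter started from $\nu$, the norm is the total variation, and the supremum runs over all priors on that support which the data have not ruled out (Theorem \ref{main}). Since the supremum is inside the expectation, we get a unique equivariant measure, which attracts all these priors at once. The constants come from compactness and are not explicit.

The difficulty is that both the transition density and the likelihood vanish on large sets. The Hilbert metric method of Atar and Zeitouni \cite{AZ} was applied to bounded observational noise by Budhiraja and Ocone \cite{BO}, and it is also the method of \cite{LMTV}. Under our hypotheses the Hilbert distance between two filters can be infinite forever (Section \ref{ex}). The relaxed mixing condition of \cite{CL} and the Dobrushin condition of \cite{MY} fail for a chaotic map with small $\sigma$. Van Handel proved stability, without a rate, for ergodic signals with strictly positive likelihood \cite{vH09} and for additive observational noise independent of the state \cite{vH08}. Strictly positive likelihoods are also assumed for expanding maps in \cite{BDM} and in the recent operator approach of \cite{GACM}. Once the likelihood may vanish, Kaijser's example \cite{K} shows that even a mixing finite chain can have an unstable filter. Positive results then assume a suitable block of observations, as in the subrectangularity condition of \cite{K}, under which Lember and Sova \cite{LS} prove exponential forgetting on finite state spaces.

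Our main task is to \emph{construct} a suitable block for every system \eqref{model} in our class. An observation close to the largest possible value confines the state to the right of a certain point, and one close to the smallest value confines it to the left of the same point. A unimodal map is monotone on one of these two sides. There is therefore always an observation after which the dynamics respects the order of the line, and this forces trajectories to merge.

\medskip
\noindent{\bf Plan of the paper.} We finish this introduction by describing the Markov chain. Section \ref{filt} sets up the filter and states the theorem. Section \ref{abs} derives exponential forgetting from an abstract minorization, and Section \ref{con} shows that our hypotheses always imply it. Section \ref{equi} completes the proofs, and Section \ref{ex} gives examples which delimit the result. The appendix returns to the financial model.

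\subsection{The dynamical noise}
Call a probability density on $\R$ \emph{admissible} if it is bounded, vanishes outside $(-1,1)$, and has a positive lower bound on each compact subset of $(-1,1)$. The widths of the noises are thus absorbed in $\sigma$ and $s$. Let $I$ be a compact interval.

\medskip
\noindent{\bf Assumption DN.} The functions $T:I\to I$ and $\sigma:I\to(0,\infty)$ are continuous, the maps $e_\pm:=T\pm\sigma$ send $I$ into $I$, and the $\eta_n$ are i.i.d., independent of $X_0$, with an admissible density $\varphi$.

\medskip
\noindent{\bf Assumption U.} There is $\mathfrak c\in I$ such that $T$ is nondecreasing to the left of $\mathfrak c$ and nonincreasing to its right.

\medskip
Assumption U will be used only in Lemma \ref{order}. Put
\[
F(x):=(e_-(x),e_+(x)),\qquad \oF(x):=[e_-(x),e_+(x)],\qquad p(x,y):=\frac1{\sigma(x)}\varphi\Big(\frac{y-T(x)}{\sigma(x)}\Big),
\]
and let $F(A)$, $\oF(A)$ be the corresponding unions over $x\in A$. The transition density $p$ is bounded by a constant $\bar p$. It is positive exactly on the open set $\{(x,y):y\in F(x)\}$, where it is locally bounded below, and $x\mapsto p(x,\cdot)$ is continuous in $L^1$. A \emph{path} is a sequence $x_0,\dots,x_n$ with $x_k\in F(x_{k-1})$. Trajectories are almost surely paths, and the chain started at $x_0$ follows any given path as closely as we like with positive probability.

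The chain is Feller, so it has ergodic stationary measures. We fix one, $\mu$, and call $S$ its support.

\begin{lemma}\label{S}
Under Assumption DN:
\begin{itemize}
\item[(i)] $\oF(S)=S$, and $S=\oF(\xi_1)\cup\dots\cup\oF(\xi_N)$ for some $\xi_1,\dots,\xi_N\in S$;
\item[(ii)] $\mu$ is equivalent to the Lebesgue measure on $S$;
\item[(iii)] every $x\in S$ is joined to every nonempty relatively open $G\subset S$ by a path of positive length.
\end{itemize}
\end{lemma}
\begin{proof}
The density $\int p(x,\cdot)\mu(dx)$ of $\mu$ is positive exactly on the open set $F(S)$, so $S$ is the closure of $F(S)$. The components of $F(S)$ have length at least $2\min\sigma$, hence are finitely many. This gives (ii) and $\oF(S)\subset S$.

Let $(a,b)$ be a component, and take $y_n\uparrow b$ with $y_n\in F(x_n)\subset(a,b)$, $x_n\in S$. A limit point $x$ of $(x_n)$ has $e_+(x)=b$, so $\oF(x)$ contains a left neighbourhood of $b$. We treat $a$ in the same way. The rest of $[a,b]$ lies in a compact subset of $F(S)$ and is covered by finitely many $F(x)$. This gives (i).

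By ergodicity, the chain started from $\mu$-almost any point visits $G$. Since $\mu(F(x))>0$, (iii) follows.
\end{proof}

We call \emph{basin} a compact set $E$ such that $S\subset E\subset I$, $F(E)\subset E$, and every point of $E$ is joined to $S$ by a path. Thus $S$ is a basin. So is $I$ when $\mu$ is the only stationary measure. Indeed, the points not joined to $S$, or equivalently to its interior, form a compact $F$-invariant set, which would carry a second stationary measure if it were nonempty.

\section{The observational noise and the filtering problem}\label{filt}
\noindent{\bf Assumption ON.} The function $s:I\to(0,\infty)$ is continuous, and the $\epsilon_n$ are i.i.d., independent of the chain, with an admissible density $\psi$.

\medskip
Assumptions DN and ON are in force from now on. We write $\PP_\nu$ for the law of \eqref{model} when $X_0$ has law $\nu$, and $\PP_x$ when $\nu=\delta_x$. Put
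\[
l(x):=x-s(x),\qquad u(x):=x+s(x),\qquad g(z,x):=\frac1{s(x)}\psi\Big(\frac{z-x}{s(x)}\Big).
\]
The likelihood $g$ is bounded by a constant $\bar g$. The function $g(z,\cdot)$ is positive exactly on the relatively open set
\[
J_z:=\{x\in I:\ l(x)<z<u(x)\},
\]
where it is locally bounded below. Notice that $J_z$ need not be an interval.

\subsection{The cocycle}
A \emph{word} is a finite sequence $w=z_1\dots z_n$ of real numbers, and $vw$ denotes concatenation. Define the kernels
\[
M_z(x,dy):=p(x,y)g(z,y)\,dy,\qquad M_w:=M_{z_1}\cdots M_{z_n},
\]
the empty word giving the identity, and the functions
\[
L_w(x):=M_w(x,I),\qquad p_w(x,y):=\int M_w(x,dx')\,p(x',y).
\]
Then $w\mapsto L_w(\nu):=\int L_w\,d\nu$ is the density of $Z_1\dots Z_n$ under $\PP_\nu$. A prior $\nu$ is \emph{compatible} with $w$ if $L_w(\nu)>0$. This is exactly when Bayes' formula makes sense, and the filter is then
\[
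\cP_w\nu:=\frac{\nu M_w}{L_w(\nu)}.
\]
We have $\cP_{vw}=\cP_w\cP_v$. Under $\PP_\nu$, the measure $\Pi^\nu_n:=\cP_{Z_1\dots Z_n}\nu$ is the law of $X_n$ given $Z_1,\dots,Z_n$.

Let $\|\cdot\|$ be the total variation norm of signed measures, and $d(\alpha,\alpha'):=\frac12\|\alpha-\alpha'\|\le1$ for probabilities. For a basin $E$ and a nonempty word $w$ set
\[
\Delta_E(w):=\sup\{d(\cP_w\nu,\cP_w\nu'):\ \nu,\nu'\text{ priors on $E$ compatible with }w\},
\]
with $\sup\emptyset=0$. The cocycle property gives
\begin{equation}\label{mono}
\Delta_E(vw)\le\Delta_E(w).
\end{equation}
Since $\cP_w\nu$ is a mixture of the $\cP_w\delta_x$, and $x\mapsto\delta_xM_w$ is norm continuous, the supremum can be restricted to Dirac masses on a countable dense subset of $E$. Hence $\Delta_E$ is Borel.

Let $\omega=(X_n,Z_n)_{n\in\mathbb Z}$ be the two-sided stationary process associated with $\mu$, and $\tau$ the left shift. This process is ergodic, being a factor of the product of an ergodic chain and an i.i.d.\ sequence.

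\begin{definition}
A family $\nu_\omega$ of probability measures is \emph{equivariant} if, for almost every $\omega$, $\nu_\omega$ is compatible with $Z_1$ and $\cP_{Z_1}\nu_\omega=\nu_{\tau\omega}$.
\end{definition}

\subsection{Main result}
\begin{theorem}\label{main}
Suppose that Assumptions DN, ON and U hold, and let $\mu$ be an ergodic stationary measure with support $S$. There are $C<\infty$ and $\rho\in(0,1)$ with the following properties.
\begin{itemize}
\item[(a)] For all $n\ge1$,
\[
\sup_{x\in S}\EE_x\,\Delta_S(Z_1\dots Z_n)\le C\rho^n.
\]
\item[(b)] The conditional law $\hat\mu_\omega$ of $X_0$ given $(Z_k)_{k\le0}$ is absolutely continuous and equivariant. Every equivariant family of probability measures on $S$ coincides with it almost surely.
\item[(c)] For each $\lambda\in(\rho,1)$ there is an integrable $C_\lambda(\omega)$ such that, almost surely,
\[
d\big(\cP_{Z_{-n+1}\dots Z_0}\nu,\ \hat\mu_\omega\big)\le C_\lambda(\omega)\lambda^n
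\]
for all $n\ge1$ and all priors $\nu$ on $S$ compatible with $Z_{-n+1}\dots Z_0$.
\end{itemize}
Assumption U can be dropped if $u$ attains its maximum over $S$ at a single point, for instance if $s$ has Lipschitz constant less than $1$.
\end{theorem}

Priors which charge points outside $S$ are forgotten as well, provided that they dominate the true initial law.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, suppose that $\mu$ is the only stationary measure. There are $C_1<\infty$ and $\rho_1\in(0,1)$ such that, for all priors $\nu\ll\nu'$ on $I$,
\[
\EE_\nu\,d(\Pi_n^\nu,\Pi_n^{\nu'})\le C_1\Big\|\frac{d\nu}{d\nu'}\Big\|_\infty\rho_1^n,
\qquad
\limsup_{n\to\infty}\frac1n\log d(\Pi_n^\nu,\Pi_n^{\nu'})\le\log\rho_1\quad\PP_\nu\text{-a.s.}
\]
\end{corollary}

\section{Filtering via minorizing words}\label{abs}
In this section $E$ is a basin and $\Delta_n:=\Delta_E(Z_1\dots Z_n)$. The constants $C<\infty$ and $\rho<1$ may change from line to line. A set of words is \emph{null} if, for every $n$, its words of length $n$ form a Lebesgue null subset of $\R^n$. Otherwise it is \emph{non-null}; no measurability is implied.

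\begin{definition}
A nonempty word $w$ is \emph{minorizing on $E$} if $L_w$ does not vanish identically on $S$ and there are $c>0$ and a nonempty open interval $U$ such that
\begin{equation}\label{minor}
p_w(x,y)\ge c\,L_w(x)\qquad\text{for all $x\in E$ and almost all $y\in U$.}
\end{equation}
\end{definition}

In words: after $w$ has been observed, every compatible prior predicts the next state with density at least $c$ on $U$. The filters are not required to have the same support.

\medskip
\noindent{\bf Assumption M.} The set of words minorizing on $E$ is non-null.

\medskip
We may take $c$ and the endpoints of $U$ rational. For fixed $c$ and $U$ the condition on $w$ is Borel, because it suffices to test countably many $x$. Under Assumption M we can therefore fix $m$, $c$, $U$ and a Borel set $\cW\subset\R^m$ of positive measure whose words are minorizing with these $c$ and $U$. Necessarily $U\subset S$. Consider the events
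\[
H_j:=\{Z_{j+1}\dots Z_{j+m}\in\cW,\ X_{j+m+1}\in U\},\qquad j\ge0.
\]
For $w\in\cW$ we have $L_w(\mu)>0$, since $L_w$ is continuous and $S=\supp\mu$. Hence
\begin{equation}\label{pos}
\PP_\mu(H_0)\ge c|U|\int_{\cW}L_w(\mu)\,dw>0.
\end{equation}

\subsection{Forgetting without a rate}
\begin{lemma}\label{wait}
Let $A_0$ be an event determined by $(X_k,Z_k)_{1\le k\le r}$ with $\PP_\mu(A_0)>0$, and let $A_j$ be its translate by $j$ steps. Then
\[
\sup_{x\in E}\PP_x(\text{none of }A_0,\dots,A_n\text{ occurs})\le C\rho^n.
\]
In particular $\sup_{x\in E}\PP_x(X_n\notin S)\le C\rho^n$.
\end{lemma}
\begin{proof}
Each function $x\mapsto\PP_x(A_j)$ is continuous, and $\PP_x(A_0)>0$ on a nonempty relatively open $G\subset S$. By Lemma \ref{S}(iii), every $x\in E$ is joined by a path to the set $G\cap F(S)$, which is open in $\R$. So $\PP_x(A_j)>0$ for some $j$. By compactness there is $\ell$ with $\inf_{x\in E}\PP_x(A_0\cup\dots\cup A_\ell)>0$. Now apply the Markov property at the multiples of $\ell+r$. For the last statement take $A_0=\{X_1\in S\}$ and recall that $S$ is invariant.
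\end{proof}

For a word $v=z_1\dots z_r$ put $\beta_v(y):=g(z_1,y)L_{z_2\dots z_r}(y)$. This is the density of $Z_1\dots Z_r$ at $v$ given $X_1=y$. Let $\QQ$ be the law of $(X_k,Z_k)_{k\ge1}$ when $X_1$ is uniform on $E$. The next proof uses the classical device of a Doeblin condition for the chain conditioned on the observations; see for instance \cite{LS}.

\begin{lemma}\label{qual}
Under Assumption M, $\Delta_n\to0$ $\QQ$-almost surely.
\end{lemma}
\begin{proof}
Put $q(v):=\int_U\beta_v\big/\int_E\beta_v$, with $0/0=0$, and $\kappa:=c/\bar p\le1$. Fix a word $z_1\dots z_n$ and a compatible prior $\nu$ on $E$. Under the probability proportional to
\[
\nu(dx_0)\prod_{k=1}^np(x_{k-1},x_k)g(z_k,x_k)\,dx_k,
\]
the sequence $(x_k)$ is an inhomogeneous Markov chain. Its transitions do not depend on $\nu$, and $x_n$ has law $\cP_{z_1\dots z_n}\nu$. Suppose that $j+m<n$ and $w=z_{j+1}\dots z_{j+m}\in\cW$, and let $v=z_{j+m+1}\dots z_n$. By \eqref{minor} and the bound $p_w(x,y)\le\bar pL_w(x)$, the transition density from time $j$ to time $j+m+1$ satisfies
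\[
\frac{p_w(x,y)\beta_v(y)}{\int_Ep_w(x,y')\beta_v(y')\,dy'}\ \ge\ \kappa\,\frac{1_U(y)\beta_v(y)}{\int_E\beta_v}
\]
at every $x$ where it is defined. The right side does not depend on $x$ and has mass $\kappa q(v)$. This transition therefore contracts $d$ by the factor $1-\kappa q(v)$. For any set $\mathcal J$ of such indices $j$, at mutual distance greater than $m$, we get
\begin{equation}\label{prod}
\Delta_E(z_1\dots z_n)\le\prod_{j\in\mathcal J}\big(1-\kappa\,q(z_{j+m+1}\dots z_n)\big).
\end{equation}

Now $q(Z_1\dots Z_n)=\QQ(X_1\in U\mid Z_1,\dots,Z_n)$ converges $\QQ$-almost surely to a limit $q_\infty(Z_1,Z_2,\dots)$, which is almost surely positive on $\{X_1\in U\}$. The same holds under $\PP_\mu$, because $\mu$ is absolutely continuous. By \eqref{pos} and stationarity there is $\theta>0$ such that the event
\[
\{Z_{j+1}\dots Z_{j+m}\in\cW,\ q_\infty(Z_{j+m+1},Z_{j+m+2},\dots)>\theta\}
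\]
has positive $\PP_\mu$-probability. By ergodicity it occurs for infinitely many $j$. Using $r$ well separated occurrences in \eqref{prod} gives $\limsup_n\Delta_n\le(1-\kappa\theta)^r$ for every $r$. Thus $\Delta_n\to0$ $\PP_\mu$-almost surely.

Under $\QQ$, the law of $X_k$ restricted to $S$ is absolutely continuous with respect to $\mu$, by Lemma \ref{S}(ii). By \eqref{mono}, $\Delta_n\to0$ $\QQ$-almost surely on $\{X_k\in S\}$. The probability of this event tends to $1$ by Lemma \ref{wait}.
\end{proof}

\subsection{The exponential rate}
To get a rate we integrate the square root of the norm of an exterior square, which gives a submultiplicative sequence. This idea is adapted from the work of Benoist, Fraas, Pautrat and Pellegrini \cite{BFPP} on quantum trajectories.

\begin{proposition}\label{rate}
Under Assumption M, $\sup_{x\in E}\EE_x\Delta_n\le C\rho^n$.
\end{proposition}
\begin{proof}
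For finite measures write $\alpha\wedge\alpha':=\alpha\otimes\alpha'-\alpha'\otimes\alpha$. If $\alpha,\alpha'$ are probabilities, this measure has first marginal $\alpha-\alpha'$ and equals $(\alpha-\alpha')\wedge\alpha'$. Hence
\begin{equation}\label{wedge}
2d(\alpha,\alpha')\le\|\alpha\wedge\alpha'\|\le4d(\alpha,\alpha').
\end{equation}
Define the Borel function
\[
\Lambda(w):=\frac12\sup_{x,x'\in E}\|\delta_xM_w\wedge\delta_{x'}M_w\|.
\]
For an antisymmetric signed measure $\zeta$ on $E^2$ we have
\[
\zeta(M_w\otimes M_w)=\frac12\int(\delta_xM_w\wedge\delta_{x'}M_w)\,\zeta(dx,dx'),
\]
and this has norm at most $\Lambda(w)\|\zeta\|$. Taking $\zeta=\delta_xM_v\wedge\delta_{x'}M_v$ gives $\Lambda(vw)\le\Lambda(v)\Lambda(w)$. Taking $\zeta=\nu\wedge\nu'$ and using \eqref{wedge} gives, for compatible priors on $E$,
\begin{equation}\label{LL}
L_w(\nu)L_w(\nu')\,d(\cP_w\nu,\cP_w\nu')\le\Lambda(w).
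\end{equation}
Moreover $L_w\le\bar p\int_E\beta_w$ on $E$, so \eqref{wedge} yields $\Lambda(w)\le2\big(\bar p\int_E\beta_w\big)^2\Delta_E(w)$. Therefore
\[
a_n:=\int_{\R^n}\Lambda(w)^{1/2}\,dw\le\sqrt2\,\bar p\,|E|\ \EE_{\QQ}\Delta_n^{1/2}.
\]
The sequence $a_n$ is finite and submultiplicative, and it tends to $0$ by Lemma \ref{qual}. Hence $a_n\le C\rho^n$.

Inequality \eqref{LL} says little about priors of very small likelihood, so we use the minorization once more. Let $j+m<n$, $v=Z_{j+m+1}\dots Z_n$ and $b(v):=\int_U\beta_v$. On $H_j$, every filter $\pi$ which is defined at time $j+m$ predicts a density at least $c$ on $U$, whence $L_v(\pi)\ge c\,b(v)$. By \eqref{LL}, on $H_j\cap\{b(v)>0\}$,
\[
\Delta_n\le\Delta_n^{1/2}\le\frac{\Lambda(v)^{1/2}}{c\,b(v)}.
\]
Under $\PP_x$, the law of $v$ restricted to the event $\{X_{j+m+1}\in U\}$ has density at most $\bar p\,b(v)$. It follows that $\EE_x[\Delta_n1_{H_j}]\le(\bar p/c)\,a_{n-j-m}$. For $n>2m$ we obtain
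\[
\EE_x\Delta_n\le\PP_x(\text{no $H_j$ with $j\le n/2$ occurs})+\frac{\bar p}c\sum_{j\le n/2}a_{n-j-m}.
\]
The sum is exponentially small, and so is the first term, by \eqref{pos} and Lemma \ref{wait}.
\end{proof}

\section{Construction of minorizing words}\label{con}
We now prove that Assumption M holds on $E=S$ under the hypotheses of Theorem \ref{main}. There are three steps. We first find words along which one initial state reaches almost everything that can be reached. From them we build words along which all surviving initial states reach one common point. Finally we make this property quantitative.

For $A\subset S$ put
\[
\Phi_z(A):=F(A\cap J_z),\qquad\Phi_{z_1\dots z_n}:=\Phi_{z_n}\circ\dots\circ\Phi_{z_1},\qquad R_w(A):=\Phi_w(F(A)).
\]
These maps commute with unions, and we write $R_w(x)$ for $R_w(\{x\})$. For $w=z_1\dots z_n$, a \emph{$w$-path} is a path $x_0,\dots,x_n$ in $S$ with $x_k\in J_{z_k}$ for $1\le k\le n$. Thus $y\in R_w(x)$ if and only if some $w$-path has $x_0=x$ and $y\in F(x_n)$. In that case $p_w$ has a positive lower bound near $(x,y)$. The set of surviving initial states,
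\[
D_w:=\{x\in S:\ R_w(x)\ne\emptyset\}=\{x\in S:\ L_w(x)>0\},
\]
is relatively open. We will use two simple facts.

\medskip
\noindent\emph{Steering.} Let $y\in S$ and let $G\subset S$ be nonempty and relatively open. There are $x\in G$ and a nonempty open set of nonempty words $v$ with $F(x)\subset\Phi_v(\{y\})$. Indeed, take a path $y=y_0,\dots,y_k=x\in G$, and any $v=z_0\dots z_k$ with $l(y_i)<z_i<u(y_i)$.

\medskip
\noindent\emph{Fubini.} A set of words $\cA$ is non-null if $\{v:wv\in\cA\}$ is non-null for a non-null set of $w$. The same holds with $vw$ in place of $wv$. Indeed, almost all sections of a null set are null.

\subsection{Extreme observations}
Let $B_\theta(A)$ denote the open $\theta$-neighbourhood of $A$, and let $\xi_1,\dots,\xi_N$ be as in Lemma \ref{S}. A \emph{configuration} is a tuple $\bK=(K_1,\dots,K_N)$ of compact, possibly empty, subsets of $S$ whose union $K$ is nonempty.

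\begin{definition}
A configuration is \emph{attainable} if for every $\theta>0$ there are $m\ge0$, a nonempty open set $\cU\subset\R^m$ and relatively open neighbourhoods $G_i$ of $\xi_i$ in $S$ such that
\begin{equation}\label{att}
R_w(S)\subset B_\theta(K),\qquad K_i\subset B_\theta(R_w(x))\qquad\text{for all }w\in\cU,\ 1\le i\le N,\ x\in G_i.
\end{equation}
\end{definition}

The configuration $\bK_0:=(\oF(\xi_1),\dots,\oF(\xi_N))$ has union $S$ and is attainable with $m=0$. Given a configuration, let $K^+$ be the set where $u|_K$ is maximal and $K^-$ the set where $l|_K$ is minimal. Put
\[
\bK^\pm:=\big(\oF(K_1\cap K^\pm),\dots,\oF(K_N\cap K^\pm)\big).
\]
These two configurations describe the effect of the largest and of the smallest possible observation.

\begin{lemma}\label{extreme}
If $\bK$ is attainable, so are $\bK^+$ and $\bK^-$.
\end{lemma}
\begin{proof}
We treat $\bK^+$; the other case is symmetric. Given $\theta$, choose $\theta_1>0$ such that $\oF(x)\subset B_\theta(F(x'))$ whenever $|x-x'|<\theta_1$. Let $u^*:=\max_Ku$. By compactness there is $r\in(0,\min s)$ such that every $x\in S\cap B_r(K)$ with $u(x)>u^*-r$ lies in $B_{\theta_1}(K^+)$. On $K^+$ we have $u=u^*$ and $l<u^*-2r$. Hence there is $\theta_2\in(0,\min\{r,\theta_1\})$ such that
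\[
S\cap B_{\theta_2}(K^+)\subset J_z\qquad\text{for all }z\in(u^*-r,\,u^*-r/2).
\]
Take $\cU$ and $G_i$ satisfying \eqref{att} for $\theta_2$. For $w\in\cU$, $x\in G_i$ and $z$ as above,
\[
R_w(S)\cap J_z\subset B_{\theta_1}(K^+),\qquad K_i\cap K^+\subset B_{\theta_1}(R_w(x)\cap J_z).
\]
By the choice of $\theta_1$, the words $wz$ satisfy \eqref{att} for $\bK^+$ and $\theta$.
\end{proof}

Call a configuration \emph{ordered} if, for all $i,j$, one of the sets $K_i\setminus K_j$ and $K_j\setminus K_i$ lies entirely to the left of the other. This is vacuous when one of them is empty. Families with this property are the ABA-free hypergraphs of Keszegh and P\'alv\"olgyi \cite{KP}. Intervals have it, so $\bK_0$ is ordered. The minimization in the next proof, and the rerouting of paths further on, are in the spirit of the class degree of factor codes \cite{AQ}.

\begin{lemma}\label{order}
Suppose that Assumption U holds, or that $u|_S$ has a single maximum point. Then some attainable configuration has a member equal to its union.
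\end{lemma}
\begin{proof}
In the second case $\bK_0^+$ will do, since the maximum point belongs to some $\oF(\xi_i)$. Assume therefore U.

\emph{Step 1: $T$ is monotone on $K^+$ or on $K^-$.} For any configuration, $y\in K^-$ and $y'\in K^+$, we have
\begin{equation}\label{sides}
2y=l(y)+u(y)\le l(y')+u(y')=2y'.
\end{equation}
Hence $K^-\subset(-\infty,\mathfrak c]$ or $K^+\subset[\mathfrak c,\infty)$.

\emph{Step 2: if $\bK$ is ordered and $T$ is monotone on $K^\pm$, then $\bK^\pm$ is ordered.} Let $A=K_i\cap K^\pm$ and $A'=K_j\cap K^\pm$. After exchanging $i$ and $j$ if necessary,
\begin{equation}\label{Tord}
T(x)\le T(x')\qquad\text{for all }x\in A\setminus A',\ x'\in A'\setminus A.
\end{equation}
Let $y\in\oF(A)\setminus\oF(A')$ and $y'\in\oF(A')\setminus\oF(A)$. Choose $x\in A$ with $y\in\oF(x)$ and $x'\in A'$ with $y'\in\oF(x')$. Then $x\notin A'$, $x'\notin A$, $y\notin\oF(x')$ and $y'\notin\oF(x)$. If we had $y'<y$, it would follow that
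\[
e_-(x')\le y'<e_-(x),\qquad e_+(x')<y\le e_+(x).
\]
Adding these gives $T(x')<T(x)$, against \eqref{Tord}. So $y<y'$, as required.

\emph{Step 3: a minimal configuration.} Among the attainable ordered configurations choose $\bK$ so that the number $k$ of members needed to cover the union is as small as possible. Say that $K_1,\dots,K_k$ cover $K$.

Suppose first that $T$ is monotone on $K^+$. Then $\bK^+$ is attainable and ordered, so by minimality $K^+$ cannot be covered by fewer than $k$ members of $\bK$. Hence for each $i\le k$ there is a point $y_i\in K^+\cap K_i$ lying in no other $K_j$, $j\le k$. Say that $y_1$ is the leftmost of these points.

We claim that $K^-\subset K_1$. Otherwise there is $y\in K^-$ with $y\in K_j\setminus K_1$ for some $2\le j\le k$. By \eqref{sides}, and since $y\neq y_1$, we have $y<y_1<y_j$. But $y,y_j\in K_j\setminus K_1$ while $y_1\in K_1\setminus K_j$, which is impossible in an ordered configuration. Thus the member $\oF(K_1\cap K^-)$ of the attainable configuration $\bK^-$ equals its union $\oF(K^-)$.

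If $T$ is monotone on $K^-$, we choose the $y_i$ in $K^-$, let $y_1$ be the rightmost, and obtain $K^+\subset K_1$ in the same way.
\end{proof}

\begin{corollary}\label{row}
Under the hypotheses of Theorem \ref{main}, there are a nonempty open set of words $\cU_*$ and a nonempty relatively open $G_*\subset S$ with the following property. For $w\in\cU_*$ and $x\in G_*$, the set $R_w(x)$ is nonempty and meets every interval $F(b)$ contained in $R_w(S)$.
\end{corollary}
\begin{proof}
Apply \eqref{att} with $2\theta=\min\sigma$ to a configuration with $K_i=K$, and let $G_*=G_i$. Then $R_w(x)\neq\emptyset$ and $R_w(S)\subset B_{2\theta}(R_w(x))$. So $R_w(x)$ has a point at distance less than $\min\sigma$ from the centre of $F(b)$.
\end{proof}

\subsection{A common point for all initial states}
Call a nonempty word $w$ \emph{focusing} if $D_w\ne\emptyset$ and some point, called a \emph{focus}, belongs to $R_w(x)$ for every $x\in D_w$. There are uncountably many initial states to handle. The point of the next proof is that they fall into finitely many nested families.

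\begin{lemma}\label{focus}
Under the hypotheses of Theorem \ref{main}, the set of focusing words is non-null.
\end{lemma}
\begin{proof}
Choose a finite subset of $S$ which meets every $F(x)$, $x\in S$. For each point $a$ of it, the two families
\[
\{F(x)\cap[a,\infty):\ x\in S,\ a\in F(x)\},\qquad\{F(x)\cap(-\infty,a]:\ x\in S,\ a\in F(x)\}
\]
are totally ordered by inclusion. List all these families as $\cC_1,\dots,\cC_r$. Let $\cA_j$ be the set of nonempty words $w$ for which there is $y\in R_w(S)$ such that
\begin{equation}\label{absorb}
\Phi_w(B)\text{ is empty or contains }y,\qquad\text{for every }B\in\cC_1\cup\dots\cup\cC_j.
\end{equation}
Each $F(x)$, $x\in S$, is the union of two sets from our families, so the words of $\cA_r$ are focusing. The set $\cA_0$ contains an interval of one-letter words. By Fubini and induction, it suffices to show that each $w\in\cA_{j-1}$ has a nonempty open set of extensions in $\cA_j$.

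Let $y$ be the point associated with $w$. By steering, there are $x\in G_*$ and a nonempty open set of words $v$ with $F(x)\subset\Phi_v(\{y\})$. Take such a $v$ and any $w'\in\cU_*$, and put $W:=wvw'$. Then
\[
\emptyset\ne R_{w'}(x)\subset\Phi_{vw'}(\{y\})\subset R_W(S).
\]
Hence every $y'\in R_{w'}(x)$ satisfies \eqref{absorb} for the word $W$ and the families $\cC_1,\dots,\cC_{j-1}$. If $\Phi_W(B)=\emptyset$ for all $B\in\cC_j$, we are done.

Otherwise write $W=W'z$, where $z$ is the last letter. The nonempty sets among $\Phi_{W'}(B)\cap J_z$, $B\in\cC_j$, are totally ordered by inclusion, so their closures have a common point $b$. By continuity of $e_\pm$, a set and its closure have the same image under $F$. Thus $F(b)$ is contained in every nonempty $\Phi_W(B)$, $B\in\cC_j$, and in particular in $R_{w'}(S)$. By Corollary \ref{row} we can choose $y'\in F(b)\cap R_{w'}(x)$. This point shows that $W\in\cA_j$.
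\end{proof}

\subsection{From a common point to a minorization}
Focusing does not by itself give \eqref{minor}. As $x$ approaches the boundary of $D_w$, both sides of \eqref{minor} tend to zero, possibly at different speeds. We overcome this with two focusing words in general position.

\begin{proposition}\label{M}
Under the hypotheses of Theorem \ref{main}, Assumption M holds on $S$.
\end{proposition}
\begin{proof}
\emph{Step 1: the words.} Let $w$ be a focusing word of length $m$ with focus $y$, and let
\[
V:=\{x\in S:\ \Phi_w(\{x\})\ne\emptyset\}.
\]
Let $Q\subset S$ be the smallest set which contains the finite endpoints of the components of $\R\setminus\overline V$ and is mapped into itself by $e_+$ and $e_-$. Both $Q$ and $N_w:=u(Q)\cup l(Q)$ are countable.

Let $w'$ be a focusing word with no letter in $N_w$, and let $y'$ be a focus of it. Let $v$ be a word with no letter in $N_w$ such that $F(x)\subset\Phi_v(\{y\})$ for some $x\in D_{w'}$. By Lemma \ref{focus} and steering, each of the three successive choices $w,w',v$ ranges over a non-null set. By Fubini, the words
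\[
W:=wvw'=z_1\dots z_n
\]
form a non-null set. We show that each of them is minorizing.

By the choice of $v$ we have $D_w\subset D_W$, so $D_W\ne\emptyset$. For $0\le k\le m$ put $W_k:=z_{k+1}\dots z_n$. Since $W_k$ ends with the focusing word $w'$,
\begin{equation}\label{reach}
y'\in R_{W_k}(x)\qquad\text{for every }x\in D_{W_k}.
\end{equation}

\emph{Step 2: limits of paths.} Let $\Omega\subset S^{n+1}$ be the set of $W$-paths. We claim that
\begin{equation}\label{claim}
\text{every $\gamma\in\overline\Omega$ has $\gamma_k\in D_{W_k}$ for some $k\le m$.}
\end{equation}
Suppose that this fails for some $\gamma$. As a limit of $W$-paths, $\gamma$ satisfies $\gamma_k\in\oF(\gamma_{k-1})$ and $l(\gamma_k)\le z_k\le u(\gamma_k)$ for $1\le k\le n$. Call the step from $k$ to $k+1$ \emph{tight} if $\gamma_{k+1}\in\{e_-(\gamma_k),e_+(\gamma_k)\}$.

The first $m$ steps are tight. Indeed, if $\gamma_{k+1}\in F(\gamma_k)$ with $k<m$, then a path $x'\in\Omega$ close to $\gamma$ has $x'_{k+1}\in F(\gamma_k)$. So $\gamma_k,x'_{k+1},\dots,x'_n$ is a $W_k$-path, contrary to our supposition.

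Next, $\gamma_0\notin D_W$ gives $\gamma_0\notin D_w$, that is, $F(\gamma_0)\cap V=\emptyset$. The point $\gamma_1$ belongs to $\overline V$ and is an endpoint of the open interval $F(\gamma_0)$. It is therefore an endpoint of a component of $\R\setminus\overline V$, and $\gamma_1\in Q$.

Let $j\in[m,n]$ be maximal such that the first $j$ steps are tight. Then $\gamma_1,\dots,\gamma_j\in Q$. For $m<k\le j$ we have $z_k\notin N_w$, so $z_k$ differs from $l(\gamma_k)$ and $u(\gamma_k)$, and thus $\gamma_k\in J_{z_k}$. Define
\[
x_m:=\gamma_m,\qquad x_{k+1}:=T(x_k)\pm(1-t)\sigma(x_k)\quad(m\le k<j),
\]
with the signs of the corresponding steps of $\gamma$. For $t\in(0,1)$ this is a path, and $x_k\to\gamma_k$ as $t\to0$. So for small $t$ we have $x_k\in J_{z_k}$ for $m<k\le j$.

If $j=n$, this is a $W_m$-path. If $j<n$, then $\gamma_{j+1}\in F(\gamma_j)$. For small $t$ and $x'\in\Omega$ close to $\gamma$ we then have $x'_{j+1}\in F(x_j)$, and $x_m,\dots,x_j,x'_{j+1},\dots,x'_n$ is a $W_m$-path. In both cases $\gamma_m\in D_{W_m}$. This contradiction proves \eqref{claim}.

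\emph{Step 3: compactness.} By \eqref{reach} and \eqref{claim}, for each $\gamma\in\overline\Omega$ there is $k\le m$ such that $p_{W_k}$ has a positive lower bound near $(\gamma_k,y')$. Since $\overline\Omega$ is compact, there are finitely many pairs $(k_i,O_i)$ with $k_i\le m$ and $O_i\subset S$ relatively open, an open interval $U\ni y'$ and a constant $c_0>0$, such that:
\begin{itemize}
\item every $W$-path has $x_{k_i}\in O_i$ for some $i$;
\item $p_{W_{k_i}}\ge c_0$ on $O_i\times U$ for every $i$.
\end{itemize}
The integral defining $L_W(x)$ is carried by $W$-paths, and $L_{W_k}\le\bar g^{\,n-k}$. Hence, for $x\in S$ and $y''\in U$,
\[
L_W(x)\le\sum_i\bar g^{\,n-k_i}M_{z_1\dots z_{k_i}}(x,O_i)\le\Big(\sum_i\frac{\bar g^{\,n-k_i}}{c_0}\Big)\,p_W(x,y''),
\]
where we used $p_W(x,y'')=\int M_{z_1\dots z_k}(x,dx')\,p_{W_k}(x',y'')$. This is \eqref{minor}.
\end{proof}

\section{The equivariant measure and general priors}\label{equi}
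\begin{proof}[Proof of Theorem \ref{main}]
Part (a) follows from Propositions \ref{rate} and \ref{M}.

For (b) and (c), let $w_n:=Z_{-n+1}\dots Z_0$, and let $\mathcal M_n$ be the set of all $\cP_{w_n}\nu$ with $\nu$ a compatible prior on $S$. These sets decrease with $n$. Almost surely $\mathcal M_n$ contains $\pi_n:=\cP_{w_n}\mu$, the conditional law of $X_0$ given $w_n$. By (a) and stationarity,
\[
C_\lambda:=\sum_{n\ge1}\lambda^{-n}\Delta_S(w_n)
\]
is integrable, and $\mathcal M_n$ has diameter at most $C_\lambda\lambda^n$. Thus $\pi_n$ converges in total variation to an absolutely continuous measure which lies in the closure of every $\mathcal M_n$. By martingale convergence the limit is $\hat\mu_\omega$. This proves (c).

Given $(Z_k)_{k\le0}$, the pair $(X_1,Z_1)$ has law $(\hat\mu_\omega M_z)(dy)\,dz$. So $\hat\mu_\omega$ is almost surely compatible with $Z_1$, and Bayes' formula gives $\cP_{Z_1}\hat\mu_\omega=\hat\mu_{\tau\omega}$. Finally, an equivariant family on $S$ satisfies $\nu_\omega=\cP_{w_n}\nu_{\tau^{-n}\omega}$ for all $n$, almost surely. By (c), $\nu_\omega=\hat\mu_\omega$.
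\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Here $I$ is a basin. Let $k=\lfloor n/2\rfloor$ and $r_n^\nu:=\PP_\nu(X_k\notin S\mid Z_1,\dots,Z_n)$. If $r_n^\nu<1$, then $\Pi^\nu_n$ is within distance $r_n^\nu$ of the law of $X_n$ given the observations and the event $\{X_k\in S\}$. That law is the image under $\cP_{Z_{k+1}\dots Z_n}$ of a prior on $S$. Since $\PP_\nu\ll\PP_{\nu'}$, both filters are defined $\PP_\nu$-almost surely, and
\[
d(\Pi_n^\nu,\Pi_n^{\nu'})\le r_n^\nu+r_n^{\nu'}+\Delta_S(Z_{k+1}\dots Z_n).
\]
By Lemma \ref{wait}, $\EE_\nu r_n^\nu$ and $\EE_{\nu'}r_n^{\nu'}$ are exponentially small, uniformly in the priors. So is the $\PP_\nu$-expectation of the last term, which is at most $\PP_\nu(X_k\notin S)+C\rho^{n-k}$ by Theorem \ref{main}(a). The first assertion follows from $\PP_\nu\le\|d\nu/d\nu'\|_\infty\PP_{\nu'}$. The second follows from the Borel--Cantelli lemma, applied under $\PP_{\nu'}$ to the middle term and under $\PP_\nu$ to the other two.
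\end{proof}

\begin{remark}\label{old}
The proof of (b) and (c) used only (a). So all three statements hold with $S$ replaced by any basin on which Assumption M holds. Item 1) of the Main Assumption of \cite{LMTV} says that, for a set of observations $z$ of positive probability, $p(x,y)>c$ for almost every $x\in J_z$ and all $y$ in an interval depending on $z$. Almost all of these one-letter words are minorizing on $I$. When the stationary measure is unique, as it is there, we recover \cite[Proposition 2.7]{LMTV} for the system \eqref{model} on the whole of $I$. We do so without item 2) of that assumption, and with an exponential bound in mean.
\end{remark}

\section{Limits of the result}\label{ex}
In the following examples both noises are uniform on $(-1,1)$.

\paragraph{Total variation cannot be replaced by the Hilbert metric.}
Let $I=[0,1]$ and let $T$ be any continuous unimodal map with values in $(0,1/2]$. Put $a=\frac12\min T$, $\sigma(x)=T(x)-ax$ and $s(x)=2-x$. Assumptions DN, ON and U hold. Here $e_-(x)=ax$, and every nonempty $J_z$ has the form $I\cap(-\infty,1+z/2)$. Hence, for each word $w$ of length $n$ and each compatible prior,
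\[
\min\supp\cP_w\nu=a^n\min\supp\nu.
\]
Take for priors $\mu$ and $\mu(\,\cdot\mid[t,1])$, with $t$ in the interior of $S$. With positive $\PP_\mu$-probability both remain compatible forever. Their filters then have different supports at every time, so their Hilbert distance in the cone of nonnegative densities is always infinite.

\paragraph{Uniformity can fail outside $S$.}
Let $I=[0,1]$ and $\sigma=0.01$. Let $T(x)=\max\{x,0.1\}$ on $[0,0.4]$ and $T=0.8$ on $[0.5,1]$. Let $s=1$ on $[0,0.2]$ and $s=0.01$ on $[0.3,1]$, and interpolate both functions linearly. The stationary measure is unique, $S=[0.79,0.81]$, and the stationary observations lie in $[0.78,0.82]$. For such $z$ the set $J_z$ contains $[0,0.2]$ and misses $[0.3,0.4]$. The prior $\delta_{0.15}$ is therefore compatible forever, while its filter never leaves $[0,0.3]$. So $S$ cannot be replaced by $I$ in Theorem \ref{main}.

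\paragraph{Some hypothesis on the map is needed.}
Let $I=[-3,3]$, $\sigma=1/2$ and $s(x)=10-|x|$. Take the discontinuous map equal to $5/2$ on $[0,1]$, to $-5/2$ on $[-1,0)$, and to $0$ elsewhere. The chain has a unique stationary measure and alternates between $\{|x|<1/2\}$ and $\{2<|x|<3\}$. For every possible observation, $J_z$ contains a neighbourhood of $0$ and one of the two halves of $I$. The uniform priors on the two sets above are thus compatible forever, and their filters are always mutually singular.

We do not know whether Theorem \ref{main} holds for all continuous multimodal maps without a condition on $s$.

\appendix
\section{The leverage model}
In the financial application of \cite{L23,LMTV}, $X_n$ is the rescaled leverage of a bank and $Z_n$ is a noisy measurement of it. The filtering analysis of \cite{LMTV} takes $\sigma$ and $s$ continuous and bounded away from zero. The noises have densities bounded above and below on $[-\delta/2,\delta/2]$ and $[-\epsilon/2,\epsilon/2]$, and the stationary measure is unique. The explicit condition offered there for the Main Assumption is
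\[
\epsilon\max s\le\min\{|I|/10,\ \delta\min\sigma/10\}.
\]
It asks the measurement error to be at most a tenth of the random fluctuation of the leverage.

Absorb $\delta/2$ and $\epsilon/2$ in $\sigma$ and $s$, and take for $I$ the invariant interval called $I_\Gamma$ in \cite{LMTV}, on which $T$ is unimodal. Then Assumptions DN, ON and U hold, so Theorem \ref{main} and Corollary \ref{cor} apply for every $\epsilon>0$. In particular, if the true initial law has a bounded density on $I_\Gamma$, the filter started from the uniform prior approaches the optimal filter exponentially fast, however large the measurement error is.

\end{document}
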